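\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{{\cal R}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\Qb}{{\mathbb{Q}}}
\newcommand{\qed}{\hfill\hbox{\rule{6pt}{6pt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{col}{Corollary}[section]

\begin{document}
\title{A short proof of Takahashi's sufficient condition for van Lambalgen's theorem with blind randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let \(P\) be a computable probability on pairs of binary sequences, and let \(y^\infty\) be random for its marginal.
Takahashi gave a sufficient condition for Martin-L\"of randomness of \((x^\infty,y^\infty)\) to be equivalent to blind randomness of \(x^\infty\) for \(P(\cdot\vert y^\infty)\) with oracle \(y^\infty\).
The condition requires effective bounds on the likelihood ratio between \(P(\cdot\vert y^\infty)\) and a second conditional probability that is computable from \(y^\infty\).
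We give a short self-contained proof of this theorem.
It rests on one inequality: along the first coordinate of a random pair, every summable function on strings that is lower semicomputable from \(y^\infty\) is at most a constant multiple of \(P(\cdot\vert y^\infty)\).
The case where \(P(\cdot\vert y^\infty)\) is itself computable from \(y^\infty\), on which the original proof depends, follows from the same argument.
\end{abstract}

\section{Introduction}
For the uniform measure, van Lambalgen \cite{lambalgen} proved that a pair of sequences is Martin-L\"of (ML) random exactly when one coordinate is ML-random and the other is ML-random with the first as an oracle.
This paper gives a simpler proof of the main theorem of Takahashi \cite{T13}, which extends this equivalence to certain conditional probabilities that need not be computable.

We follow the notation of \cite{T13}.
The sets of finite and of infinite binary sequences are \(S\) and \(\Omega\), and \(\Nb=\{1,2,\ldots\}\).
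For \(x\in S\), \(|x|\) is its length, \(x\sqsubset x^\infty\) means that \(x\) is a prefix of \(x^\infty\in\Omega\), and \(\Delta(x):=\{x^\infty\mid x\sqsubset x^\infty\}\).
Sets \(U\subseteq S\) and \(W\subseteq S^2\) generate the open sets
\[\tilde{U}:=\bigcup_{x\in U}\Delta(x)\quad\text{and}\quad\tilde{W}:=\bigcup_{(x,y)\in W}\Delta(x)\times\Delta(y).\]
All measures are Borel, and \(\mu(x)\) abbreviates \(\mu(\Delta(x))\).
For a probability \(P\) on \(X\times Y=\Omega^2\), put \(P(x,y):=P(\Delta(x)\times\Delta(y))\), let \(P_Y\) be the marginal on \(Y\), and put \(P(x\vert y):=P(x,y)/P_Y(y)\) when \(P_Y(y)>0\).

A {\it test} w.r.t.~a probability \(\mu\) on \(\Omega\) is a uniformly r.e.~sequence \(U_1\supseteq U_2\supseteq\cdots\) of subsets of \(S\) with \(\mu(\tilde{U}_n)<2^{-n}\).
It {\it covers} the points of \(\bigcap_n\tilde{U}_n\).
A bound \(\mu(\tilde{U}_n)\leq C2^{-n}\) with a constant \(C\) serves equally well, since the index can be shifted.
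Tests on \(\Omega^2\) are defined in the same way.
For computable \(\mu\), the points covered by no test form the ML-random set \(\R^\mu\).
For arbitrary \(\mu\), allow the tests to be r.e.~relative to \(y^\infty\), with no further access to \(\mu\).
The points covered by no such test form the {\it blind} (Hippocratic) random set \(\Hc^{\mu,y^\infty}\), see \cite{BGHRS,KH}.

Let \(P\) be computable and \(y^\infty\in\R^{P_Y}\).
Then \(P_Y(y)>0\) for all \(y\sqsubset y^\infty\), since a null cylinder is covered by a test.
The conditional probability is defined by
\begin{equation}\label{cond}
P(x\vert y^\infty):=\lim_{y\to y^\infty}P(x\vert y)\qquad(x\in S),
\end{equation}
where \(y\) runs through the prefixes of \(y^\infty\).
These limits exist and determine a probability on \(\Omega\) (\cite{T08}; see also \cite[Theorem~1]{BST}).
The generalized van Lambalgen equivalence is
\begin{equation}\label{vL}
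(x^\infty,y^\infty)\in\R^P\ \Leftrightarrow\ x^\infty\in\Hc^{P(\cdot\vert y^\infty),y^\infty}.
\end{equation}
For uniformly computable conditional probabilities it goes back to Vovk and V'yugin \cite{VV}.
Takahashi removed the uniformity.

\begin{theorem}[Takahashi \cite{T08,T11}]\label{th-comp}
If \(P\) is a computable probability on \(\Omega^2\), \(y^\infty\in\R^{P_Y}\), and \(P(\cdot\vert y^\infty)\) is computable relative to \(y^\infty\), then (\ref{vL}) holds for every \(x^\infty\).
\end{theorem}

Without the last assumption, \(\Leftarrow\) in (\ref{vL}) remains true \cite{T08}, but Bauwens \cite{bauwens} showed that \(\Rightarrow\) can fail.
The main theorem of \cite{T13} replaces that assumption by bounds on a likelihood ratio.

\begin{theorem}[Takahashi {\cite[Theorem~2.1]{T13}}]\label{th-source}
Let \(P\) and \(Q\) be computable probabilities on \(\Omega^2\), let \(x^\infty,y^\infty\in\Omega\), and let \(f\) be a partial function from \(S\) to \(\Qb\) that is computable relative to \(y^\infty\).
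Write \(r(x):=Q(x\vert y^\infty)/P(x\vert y^\infty)\), with \(0/0:=0\) and \(a/0:=\infty\) for \(a>0\).
Then (\ref{vL}) holds under the following conditions:
\begin{enumerate}
\item[(i)] \(y^\infty\in\R^{P_Y}\cap\R^{Q_Y}\);
\item[(ii)] the oracle \(y^\infty\) computes \(Q(\cdot\vert y^\infty)\);
\item[(iii)] \(P(x\vert y^\infty)>0\) for every \(x\sqsubset x^\infty\);
\item[(iv)] \(r(x)<f(x)\) wherever \(f\) is defined, and \(f\) is defined and bounded above on an infinite set \(A\) of prefixes of \(x^\infty\);
\item[(v)] \(\inf_{x\sqsubset x^\infty}r(x)>0\).
\end{enumerate}
\end{theorem}

The proof in \cite{T13} invokes the construction behind Theorem~\ref{th-comp}, and most of the work lies there.
We know two versions of that construction.
Both extend a test on the section at \(y^\infty\) to a test on \(\Omega^2\), and both must control the overlaps of rectangles.
Takahashi \cite[Theorem~3.3 and Lemma~3.1]{T11} makes the rectangles disjoint, approximates the conditional probability from both sides with a separate case for small values, and selects rectangles by an induction over partitions of \(Y\).
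Bauwens, Shen and Takahashi \cite[Section~6]{BST} trim the test along nested families of stripes and sum the errors made at each level.

We instead replace the test by a single summable function on strings before the oracle is allowed to vary.
A union bound over the strings then suffices on \(\Omega^2\), so the rectangles may overlap freely, and the global test is given by one formula, (\ref{def-W}) below.
There is no inductive selection of rectangles, no two-sided approximation, and no intermediate test w.r.t.~\(Q\).

Several ingredients come from earlier work.
Turning a test into a summable function is the classical step in the proof of the Levin--Schnorr theorem, see \cite[Theorem~31]{shen}.
Capping the total weight for every oracle and comparing \(P(x,y)\) with a weight times \(P_Y(y)\) are ideas from \cite{T11}.
The sets \(V_n\) below are taken from \cite{T13}.
Our contribution is to isolate Lemma~\ref{lem-key}, prove it directly, and reduce \(\Rightarrow\) to it.
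The proof of \(\Leftarrow\) is essentially the known one (\cite{T08}, \cite[Section~4]{BST}), and we include it for completeness.

\section{Results}
We prove Theorem~\ref{th-source} in a form that also contains Theorem~\ref{th-comp}.
The comparison measure is not required to come from a joint probability \(Q\).

\begin{theorem}\label{th-main}
Let \(P\) be a computable probability on \(\Omega^2\), \(y^\infty\in\R^{P_Y}\), and \(x^\infty\in\Omega\).
Suppose that a probability \(\nu\) on \(\Omega\) computable relative to \(y^\infty\), a set \(D\subseteq S\) r.e.~relative to \(y^\infty\), and \(c\in\Nb\) satisfy
\begin{enumerate}
\item[(a)] \(D\) contains infinitely many prefixes of \(x^\infty\),
\item[(b)] \(\nu(x)\leq cP(x\vert y^\infty)\) for all \(x\in D\), and
\item[(c)] \(P(x\vert y^\infty)\leq c\nu(x)\) for all \(x\sqsubset x^\infty\).
\end{enumerate}
Then (\ref{vL}) holds.
\end{theorem}

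\begin{col}
Theorems~\ref{th-comp} and \ref{th-source} hold.
\end{col}
Proof)
For Theorem~\ref{th-comp}, take \(\nu=P(\cdot\vert y^\infty)\), \(D=S\), and \(c=1\).
For Theorem~\ref{th-source}, take \(\nu=Q(\cdot\vert y^\infty)\), an integer \(c\) with \(\sup_A f<c\) and \(1/c\leq\inf_{x\sqsubset x^\infty}r(x)\), and
\[D:=\{x\mid f(x)\text{ is defined and }f(x)<c\}.\]
Since \(A\subseteq D\), we have (a).
On \(D\) we have \(r<c\), which gives (b); note that \(r(x)<\infty\) and \(P(x\vert y^\infty)=0\) force \(\nu(x)=0\).
Finally, (c) follows from (iii) and the choice of \(c\).
\qed

\subsection{A likelihood ratio bound for random pairs}
We use the following familiar fact three times.

\begin{lemma}\label{lem-min}
Let \(\alpha\) and \(\beta\) be measures on \(\Omega\) and \(T\subseteq S\).
If \(\alpha(s)\leq\beta(s)\) for all \(s\in T\), then \(\alpha(\tilde{T})\leq\beta(\tilde{T})\).
\end{lemma}
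Proof)
Sum over the strings of \(T\) that have no proper prefix in \(T\).
Their cylinders partition \(\tilde{T}\).
\qed

\medskip
A function \(w:S\to[0,\infty]\) is {\it lower semicomputable relative to} \(y^\infty\) if some machine with oracle \(y^\infty\) prints a list of pairs \((x,q)\), with \(q\) a positive rational, such that \(w(x)\) is the sum of all \(q\) printed with \(x\).
The next lemma makes no computability assumption on \(P(\cdot\vert y^\infty)\).

\begin{lemma}\label{lem-key}
Let \(P\) be a computable probability on \(\Omega^2\), \(y^\infty\in\R^{P_Y}\), and \((x^\infty,y^\infty)\in\R^P\).
If \(w\) is lower semicomputable relative to \(y^\infty\) and \(\sum_{x\in S}w(x)<\infty\), then there is a constant \(C\) such that
\[w(x)\leq CP(x\vert y^\infty)\quad\text{for all }x\sqsubset x^\infty.\]
\end{lemma}
Proof)
Fix an integer \(M\geq\sum_x w(x)\).
Make the machine for \(w\) halt whenever its next output would bring the sum of all printed \(q\) above \(M\).
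With any oracle \(z^\infty\) it now defines a function \(w_{z^\infty}\) with \(\sum_x w_{z^\infty}(x)\leq M\), and \(w_{y^\infty}=w\).
We may assume that in \(t\) steps it reads at most the first \(t\) oracle bits.
For \(y\in S\), let \(w_y(x)\) be the amount printed with \(x\) in the first \(|y|\) steps when the oracle begins with \(y\).
Then \(w_y(x)\) is computable from \((x,y)\), and it increases to \(w_{z^\infty}(x)\) as \(y\to z^\infty\).
The sets
\begin{equation}\label{def-W}
W_n:=\{(x,y)\mid 2^nP(x,y)<w_y(x)P_Y(y)\}
\end{equation}
are therefore uniformly r.e., and they decrease with \(n\).

Fix \(n\) and \(x\), and let \(T_x:=\{y\mid (x,y)\in W_n\}\).
The measures
\[\alpha(B):=2^nP(\Delta(x)\times B),\qquad\beta(B):=\int_B w_{z^\infty}(x)\,dP_Y(z^\infty)\]
satisfy \(\alpha(y)<w_y(x)P_Y(y)\leq\beta(y)\) for \(y\in T_x\).
By Lemma~\ref{lem-min}, \(\alpha(\tilde{T}_x)\leq\beta(\Omega)\).
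Summing over \(x\) gives
\[2^nP(\tilde{W}_n)\leq\sum_x 2^nP(\Delta(x)\times\tilde{T}_x)\leq\int\sum_x w_{z^\infty}(x)\,dP_Y(z^\infty)\leq M.\]
Hence \(\{W_n\}\) is a test w.r.t.~\(P\), and \((x^\infty,y^\infty)\notin\tilde{W}_n\) for some \(n\).
This means that \(w_y(x)\leq 2^nP(x\vert y)\) for all \(x\sqsubset x^\infty\) and \(y\sqsubset y^\infty\).
Letting \(y\to y^\infty\) proves the lemma with \(C=2^n\).
\qed

\subsection{Proof of Theorem~\ref{th-main}}
Write \(\mu:=P(\cdot\vert y^\infty)\).

\medskip\noindent
(\(\Rightarrow\))
Let \((x^\infty,y^\infty)\in\R^P\), and suppose that a test \(\{U_n\}\) w.r.t.~\(\mu\), r.e.~relative to \(y^\infty\), covers \(x^\infty\).
Put
\[V_n:=\{x\in D\mid \text{some prefix of }x\text{ (possibly \(x\) itself) is in }U_n\}.\]
By (a), \(x^\infty\in\tilde{V}_n\).
By (b) and Lemma~\ref{lem-min}, \(\nu(\tilde{V}_n)\leq c\mu(\tilde{V}_n)\leq c\mu(\tilde{U}_n)\leq c2^{-n}\).
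As each string of \(V_n\) is enumerated, split the part of its cylinder that is not yet covered into finitely many disjoint cylinders.
This yields prefix-free sets \(B_n\subseteq S\), uniformly r.e.~relative to \(y^\infty\), with \(\tilde{B}_n=\tilde{V}_n\).
The function
\[w(x):=4^{-|x|}+\sum_{n:\ x\in B_n}n\,\nu(x)\]
is lower semicomputable relative to \(y^\infty\), and \(\sum_x w(x)\leq 2+c\sum_n n2^{-n}<\infty\).
For every \(n\), the set \(B_n\) contains a prefix \(x\) of \(x^\infty\), and by (c) this prefix satisfies
\[w(x)>n\,\nu(x)\geq\frac{n}{c}\,\mu(x).\]
For large \(n\) this contradicts Lemma~\ref{lem-key}.

\medskip\noindent
(\(\Leftarrow\))
Suppose that a test \(\{G_n\}\) w.r.t.~\(P\) covers \((x^\infty,y^\infty)\).
Define a measure \(\beta\) on \(\Omega\) and sets \(T_k\subseteq S\) by
\[\beta(B):=\sum_n 2^nP\bigl(\tilde{G}_{2n}\cap(\Omega\times B)\bigr),\qquad T_k:=\{y\mid 2^kP_Y(y)<\beta(y)\}.\]
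Since \(\beta(y)\) is lower semicomputable, the decreasing sets \(T_k\) are uniformly r.e.
By Lemma~\ref{lem-min}, \(2^kP_Y(\tilde{T}_k)\leq\beta(\Omega)\leq 1\), so they form a test w.r.t.~\(P_Y\).
As \(y^\infty\in\R^{P_Y}\), there is \(k\) with \(\beta(y)\leq 2^kP_Y(y)\) for all \(y\sqsubset y^\infty\).

The sections \(U_n:=\{x\mid\exists y\sqsubset y^\infty\ (x,y)\in G_{2n}\}\) are decreasing and uniformly r.e.~relative to \(y^\infty\), and \(x^\infty\in\bigcap_n\tilde{U}_n\).
If \(F\subseteq U_n\) is finite, then \(\tilde{F}\times\Delta(y)\subseteq\tilde{G}_{2n}\) for all sufficiently long \(y\sqsubset y^\infty\).
Since \(\tilde{F}\) is a finite disjoint union of cylinders, (\ref{cond}) gives
\[\mu(\tilde{F})=\lim_{y\to y^\infty}\frac{P(\tilde{F}\times\Delta(y))}{P_Y(y)}\leq\sup_{y\sqsubset y^\infty}\frac{2^{-n}\beta(y)}{P_Y(y)}\leq 2^{k-n}.\]
Taking the supremum over \(F\), we get \(\mu(\tilde{U}_n)\leq 2^{k-n}\).
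Hence \(x^\infty\notin\Hc^{\mu,y^\infty}\).
\qed

\subsection{Remarks}
The existence of the limit (\ref{cond}) was quoted only to give the statements their usual meaning.
The proofs work unchanged if \(P(\cdot\vert y^\infty)\) denotes the limit of \(P(\cdot\vert y)\) along any subsequence of prefixes of \(y^\infty\) on which all \(P(x\vert y)\) converge.
Such a subsequence exists by compactness.

Let \(K^{y^\infty}\) be prefix complexity with oracle \(y^\infty\).
For computable \(P\) and \((x^\infty,y^\infty)\in\R^P\), Lemma~\ref{lem-key} with \(w=2^{-K^{y^\infty}}\) reads
\[K^{y^\infty}(x)\geq-\log_2P(x\vert y^\infty)-O(1)\qquad(x\sqsubset x^\infty).\]
So this half of the Levin--Schnorr theorem holds for every random pair, even in the counterexample of \cite{bauwens}.
Conditions (a)--(c) are needed only to pass from this inequality to blind randomness.

\end{document}
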